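\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sp}{Sp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{Covariance Tempering Can Erase the Data:\\
A $\log d/d$ Stability Threshold for Noisy-Score Corrections}
\author{Claude}
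\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goyal and Yadav showed that the response of a noisy score to power tempering,
$p_0\mapsto p_0^\gamma$, is led by a posterior-covariance term. This term is
the exact response for Gaussians and is accurate to fourth order at low noise.
We determine when the reverse SDE corrected by this term still produces
plausible samples. For a mixture of well-separated Gaussians in $\R^d$,
flattening by as little as $1-\gamma=O(\log d/d)$ makes the sampler miss every
component: its output has arbitrarily small cosine with all the centers. This
happens with exact scores and no discretization, at temperatures where the true
tempered law is indistinguishable from $p_0$. The order $\log d/d$ is optimal.
For every bounded-plus-noise target, flattening below a constant multiple of
$\log d/d$, or sharpening by any $o(1)$ amount, puts vanishing mass on
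exponentially unlikely sets. Adding a trace term, which turns the covariance
rule into linearized time shifting, gives stability for both signs. No smaller
fraction of that term does so, and every nonzero fraction loses the
fourth-order accuracy.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Temperature control asks a diffusion model trained on a density $p_0$ on $\R^d$
to sample from
\[
q_\gamma(x)\propto p_0(x)^\gamma,\qquad \gamma=1+\delta .
\]
We speak of sharpening when $\delta>0$ and of flattening when $\delta<0$. The
model supplies the scores $s_\tau=\nabla\log p_\tau$ of the marginals
$p_\tau=p_0*\cN(0,\tau I)$. A training-free method must turn these into a
substitute for the noisy scores of $q_\gamma$ \citep{xu2025,li2026}.

\citet{goyal2026} identified the derivative $h_\tau$ of the tempered noisy score
at $\gamma=1$. They proved that
\begin{equation}
h_\tau=B_\tau s_\tau+r_\tau,\qquad B_\tau=I+\tau\nabla s_\tau ,
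\label{eq:decomp}
\end{equation}
where $B_\tau$ is the normalized covariance of the denoising posterior. The
residual $r_\tau$ is zero for Gaussians. For smooth positive densities it is
locally $O(\tau^2)$, which is fourth order in the noise standard deviation.
Dropping it gives their \emph{covariance rule}
\begin{equation}
s^{\rm cov}_\tau=s_\tau+\delta B_\tau s_\tau ,
\label{eq:covrule}
\end{equation}
which costs one Jacobian--vector product. They ran the reverse SDE with this
field on a Gaussian target and found it far more accurate than scalar
rescaling. They also observed that $r_\tau$ can be large between two modes.

A large error between modes need not matter, since trajectories seldom stay
there and the error is multiplied by $\delta$. Can the local accuracy
of~\eqref{eq:covrule} therefore be upgraded to a guarantee on its samples, at
least when $\delta$ is small?

We answer this for densities $p_0=\mu*\cN(0,I)$ with $\mu$ supported in the ball
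of radius $\sqrt d$. The answer depends on the sign of $\delta$. Our main example
is a uniform mixture with exponentially many random centers $z_i$. A sample from
it has cosine about $1/\sqrt2$ with one center. For any fixed $\alpha>0$, the
mixture can be chosen so that the output $\widehat X$ of the covariance sampler
satisfies, with probability tending to one,
\begin{equation}
\max_i\cos(\widehat X,z_i)\le\alpha
\qquad\text{whenever}\qquad
1-\gamma\ge L_\alpha\frac{\log d}{d}.
\label{eq:introerase}
\end{equation}
For the same mixture, $\TV(q_\gamma,p_0)\to0$ as long as $1-\gamma=o(d^{-1/2})$.
Between these two scales, ignoring the temperature is asymptotically exact,
while correcting for it gives total variation error tending to one.

A matching upper bound holds for the whole class. If $q_\gamma(A)\le e^{-ad}$ for
a fixed $a>0$, then
\begin{equation}
\Pr(\widehat X\in A)\lesssim
\begin{cases}
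d^{-1}+\delta, & \delta\ge0,\\
d^{-1}e^{O(|\delta|d)}, & \delta<0.
\end{cases}
\label{eq:introstable}
\end{equation}
Thus $\log d/d$ is the exact order of the threshold, including the logarithm.

The failure has a simple source. Where the posterior is split between a few
centers, $B_\tau$ has eigenvalues of order $d$. The matrix $I+\delta B_\tau$ then
reverses the score, and ties between centers become attracting. Exponentially
many centers keep the posterior undecided until these ties are strong enough to
hold the trajectory. The proof shows that the trajectory can then never
concentrate its posterior on a small number of centers until the noise is almost
gone, when it is too late to reach one.

Both bounds extend to the rules
$s_\tau+\delta(B_\tau s_\tau+\frac\lambda2\nabla\tr B_\tau)$ with $0\le\lambda<1$.
At $\lambda=1$ this is the linearization of the time shifting of \citet{li2026},
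and the exponential in~\eqref{eq:introstable} disappears. It also disappears for
the exact tangent $h_\tau$. All these rules coincide on Gaussians, so no Gaussian
experiment can reveal the difference.

\section{Related Work}

The decomposition~\eqref{eq:decomp}, the rule~\eqref{eq:covrule}, and the
heat-flow equation behind our upper bound are due to \citet{goyal2026}. Our
example draws on the collapse transition of diffusion models
\citep{ambrogioni2023,biroli2024} and on random-codebook lower bounds
\citep{xun2026}. Trapping between modes has been studied as a cause of
hallucination \citep{aithal2024,ashiq2026}. What we add is a failure caused by a
tempering correction computed from exact scores, together with the order of the
smallest correction that can cause it. Appendix~\ref{app:related} compares these
works with ours in more detail.

\section{Tempering Rules Through the Reverse Diffusion}
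\label{sec:setup}

Let $\cP_d$ be the set of densities $p_0=\mu*\cN(0,I)$, where $\mu$ is a
probability measure on $\{z\in\R^d:|z|\le\sqrt d\}$. Each is smooth and positive
with Gaussian tails, so the low-noise theorem of \citet[Theorem~5]{goyal2026}
applies to it. We use variance-exploding coordinates. Other Gaussian schedules
reduce to these on dividing the state by the signal coefficient.

A \emph{rule} is a field $v_\tau$, and its sampler is the reverse SDE with
$s_\tau$ replaced by $s_\tau+\delta v_\tau$. We consider the exact tangent
$h_\tau(x)=\nabla\E[\log p_0(X_0)\mid X_\tau=x]$ and the family
\begin{equation}
v^\lambda_\tau=B_\tau s_\tau+\frac\lambda2\nabla\tr B_\tau,\qquad 0\le\lambda\le1 .
\label{eq:family}
\end{equation}
The covariance rule is $v^0$. The heat equation gives
$\partial_\tau s_\tau=\frac12\Delta s_\tau+(\nabla s_\tau)s_\tau$, so
$v^1=\partial_\tau(\tau s_\tau)$. This is the derivative at $\gamma=1$ of the
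time-shifted score $\gamma s_{\gamma\tau}$.

\subsection{Localization coordinates}

As in stochastic localization \citep{eldan2013,montanari2023}, put
$t=1/(1+\tau)$ and $\theta=tx$. Then $t=0$ is infinite noise and $t=1$ is the
clean level. Define
\[
\Lambda(t,\theta)=\log\int e^{\theta\cdot z-t|z|^2/2}\mu(\dd z),\qquad
m=\nabla_\theta\Lambda,\qquad C=\nabla_\theta^2\Lambda .
\]
Here $m$ and $C$ are the mean and covariance of the posterior $\mu_{t,\theta}$ of
the center, so $|m|^2+\tr C\le d$. Differentiating the Gaussian convolution gives
\begin{equation}
s_\tau=tm-\theta,\qquad B_\tau=t\bigl(I+(1-t)C\bigr).
\label{eq:sB}
\end{equation}
In the clock $t$, the reverse SDE reads
$\dd x=t^{-2}(s_\tau+\delta v_\tau)\dd t+t^{-1}\dd W$. Hence the sampler is
\begin{equation}
\dd\theta_t=\Bigl(m+\delta\,\frac{v_\tau}{t}\Bigr)\dd t+\dd W_t,\qquad
\theta_0=0,\qquad \widehat X=\theta_1 .
\label{eq:sampler}
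\end{equation}
We write $\widehat q$ for the law of $\widehat X$. When $\delta=0$, the process
has the law of $(tZ+W_t)$ with $Z\sim\mu$ independent of $W$, and
$\widehat q=p_0$. Its space-time generator is
$\cL=\partial_t+\frac12\Delta+m\cdot\nabla$. Derivatives of functions of
$(t,\theta)$ are taken in these variables. Appendix~\ref{app:tools} treats
well-posedness and initialization at finite noise.

\subsection{The potential of a rule}

Let $\ell=\log p_0+\frac d2\log2\pi$ and $G\sim\cN(0,I)$, and set
\[
U=\tfrac12|\theta|^2-t\Lambda,\qquad D=\theta\cdot m-\tfrac t2|m|^2-\Lambda .
\]

\begin{proposition}[Potentials and their drift]
\label{prop:potential}
We have $h_\tau/t=\nabla V^h$ and $v^\lambda_\tau/t=\nabla V^\lambda$, where
\begin{align*}
V^h&=\int\E\,\ell\bigl(\theta+(1-t)z+\sqrt{1-t}\,G\bigr)\,\mu_{t,\theta}(\dd z),\\
V^\lambda&=-U-(1-t)D+\tfrac\lambda2t(1-t)\tr C .
\end{align*}
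Moreover, $\cL V^h=0$ and
\begin{equation}
\cL V^\lambda=-\frac d2-\Bigl[(1-\lambda)(1-t)+\frac\lambda2\Bigr]\tr C
+(1-\lambda)\frac{t(1-t)}2\|C\|_{\rm F}^2 .
\label{eq:LV}
\end{equation}
\end{proposition}

\begin{proof}
For the unperturbed process, $V^h=\E[\ell(\theta_1)\mid\theta_t=\theta]$. This
gives $\cL V^h=0$, and it gives $h_\tau=t\nabla V^h$ because
$\nabla_x=t\nabla_\theta$. Next, $\nabla U=\theta-tm$ and $\nabla D=C(\theta-tm)$,
so~\eqref{eq:sB} yields $v^\lambda_\tau=t\nabla V^\lambda$. The equation
$\partial_t\Lambda=-\frac12(\tr C+|m|^2)$ and its spatial derivatives give
\begin{equation}
\cL\Lambda=\tfrac12|m|^2,\qquad \cL m=0,\qquad \cL C=-C^2,\qquad
\cL|m|^2=\|C\|_{\rm F}^2 .
\label{eq:basic}
\end{equation}
Also $\cL(\theta\cdot m)=|m|^2+\tr C$. Therefore $\cL U=\frac d2+D$ and
$\cL D=\tr C-\frac t2\|C\|_{\rm F}^2$. Substitution proves~\eqref{eq:LV}.
\end{proof}

The first two terms in~\eqref{eq:LV} are $O(d)$. The last is nonnegative, can be
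of order $d^2$, and vanishes at $\lambda=1$. It is the source of the asymmetry
between sharpening and flattening. For $\lambda=0$, equation~\eqref{eq:LV} is a
rewriting of the evolution equations of \citet{goyal2026}.

\section{The Stability Threshold}
\label{sec:threshold}

For centers $z_1,\dots,z_N$ of norm $\sqrt d$, let
\[
A_\alpha=\bigl\{x\in\R^d:\ z_i\cdot x\le\alpha|z_i||x|\ \text{ for all }i\bigr\}.
\]

\begin{theorem}[Erasure under flattening]
\label{thm:erase}
Fix $\lambda\in[0,1)$ and $\alpha\in(0,\frac1{10}]$. There are
$c\in(0,\frac1{100}]$ and $L,d_0<\infty$ such that the following holds for all
$d\ge d_0$ and
\[
0<\gamma\le1-L\,\frac{\log d}{d}.
\]
Draw $N=\lfloor e^{cd}\rfloor$ centers independently and uniformly from the
sphere of radius $\sqrt d$, and let $p_0=\frac1N\sum_i\cN(z_i,I)$. With
probability at least $1-2/d$ over the centers, $|z_i-z_j|\ge\sqrt d$ for all
$i\ne j$, and the sampler with rule $v^\lambda$ satisfies
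\[
\widehat q(A_\alpha)\ge1-1/d .
\]
\end{theorem}

The proof is in Appendices~\ref{app:code} and~\ref{app:erase}. The law that this
sampler is meant to produce behaves very differently.

\begin{proposition}[The true tempered law]
\label{prop:target}
Let $p_0=\frac1N\sum_i\cN(z_i,I)$ with $N\le e^{d/100}$, $|z_i|=\sqrt d$, and
$|z_i-z_j|\ge\sqrt d$ for $i\ne j$. For $\gamma\in[\frac12,1]$ and large $d$,
\[
q_\gamma(A_{1/10})\le e^{-d/20},\qquad
\TV(q_\gamma,p_0)\le\tfrac12(1-\gamma)\sqrt d+e^{-d/20}.
\]
\end{proposition}

\begin{proof}
Put $\phi_i=e^{-|x-z_i|^2/2}$ and $\widetilde q=\frac1N\sum_i\cN(z_i,I/\gamma)$.
A draw from $\cN(z_i,I/\gamma)$ is nearer to another center with probability at
most $\omega:=Ne^{-d/16}\le e^{-d/20}$. Hence
$\int\max_i\phi_i^\gamma\ge(1-\omega)\int\sum_i\phi_i^\gamma$. Since
$\max_i\phi_i^\gamma\le(\sum_i\phi_i)^\gamma\le\sum_i\phi_i^\gamma$, we obtain
$(1-\omega)q_\gamma\le\widetilde q$, and so $\TV(q_\gamma,\widetilde q)\le\omega$.
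Convexity gives
\[
\KL(p_0\|\widetilde q)\le\tfrac d2(\gamma-1-\log\gamma)\le\tfrac d2(1-\gamma)^2,
\]
and Pinsker's inequality proves the second claim. For the first, a draw
$X\sim\cN(z_i,I/\gamma)$ has $z_i\cdot X\ge d/2$ and $|X|\le4\sqrt d$, except with
probability $e^{-d/16}+e^{-d/2}$. Its cosine with $z_i$ is then at least $1/8$.
\end{proof}

The error is also as large in Wasserstein distance as that of discarding the
data. A sample from $p_0$ has norm $(1+o(1))\sqrt{2d}$ and angle $\pi/4+o(1)$ with
its center. Its distance from $A_\alpha$ is therefore at least
$(\sqrt{1-\alpha^2}-\alpha-o(1))\sqrt d$. In Theorem~\ref{thm:erase} we thus have
$W_2(\widehat q,p_0)\ge(1-2\alpha)\sqrt d$ for large $d$, whereas
$W_2(\cN(0,I),p_0)\le\sqrt d$.

The next theorem shows that no target in $\cP_d$ exhibits such a failure at a
temperature change of smaller order.

\begin{theorem}[Stability]
\label{thm:stable}
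Let $p_0\in\cP_d$, $\gamma=1+\delta>0$, and $a\in(0,1]$. Let $A$ be a Borel set
with $q_\gamma(A)\le e^{-ad}$. For the rules $h$ and $v^1$ with either sign of
$\delta$, and for every rule $v^\lambda$ with $\delta\ge0$,
\begin{equation}
\widehat q(A)\le\frac{6+208|\delta|d}{ad}.
\label{eq:linear}
\end{equation}
For every rule $v^\lambda$ with $\delta<0$,
\begin{equation}
\widehat q(A)\le\frac{10\,e^{156|\delta|d}}{ad}.
\label{eq:exponential}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:stable}. It measures the energy of the
correction along the \emph{corrected} trajectories. The usual Girsanov estimate
uses the uncorrected ones, so it is even in $\delta$ and cannot separate the two
signs.

\subsection{Regimes of validity}

Define the worst-case \emph{spurious mass} of a rule by
\[
\Sp_d(v,\gamma)=\sup\bigl\{\widehat q(A):\ p_0\in\cP_d,\ q_\gamma(A)\le e^{-d/20}\bigr\}.
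\]

\begin{corollary}[Threshold]
\label{cor:threshold}
Let $\gamma_d\to1$. For each $\lambda\in[0,1)$ there is $L_\lambda<\infty$ such that
\[
\Sp_d(v^\lambda,\gamma_d)\longrightarrow
\begin{cases}
0,&\text{if }\ 1-\gamma_d\le\frac1{200}\log d/d,\\[2pt]
1,&\text{if }\ 1-\gamma_d\ge L_\lambda\log d/d .
\end{cases}
\]
The first case includes all sharpening. For $v=v^1$ and $v=h$, we have
$\Sp_d(v,\gamma_d)\to0$ with no further condition.
\end{corollary}

\begin{proof}
For the limits equal to zero, take $a=1/20$ in Theorem~\ref{thm:stable}. For the
other, combine Theorem~\ref{thm:erase} at $\alpha=1/10$ with
Proposition~\ref{prop:target}.
\end{proof}

\paragraph{Low-noise accuracy versus stability.}
Since $r_\tau=O(\tau^2)$ on compact sets,
\[
h_\tau-v_\tau^\lambda=-\frac{\lambda\tau}2\nabla\Delta\log p_0+O(\tau^2).
\]
Within the family~\eqref{eq:family}, only $\lambda=0$ is fourth-order accurate for
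all targets. By Corollary~\ref{cor:threshold}, only $\lambda=1$ is stable for all
$\gamma_d\to1$. No member has both properties.

\subsection{The barrier behind the example}

For the mixture in Theorem~\ref{thm:erase}, the posterior weights are
$w_i\propto e^{\theta\cdot z_i}$. We measure commitment to a center by
\[
F=\frac{|m|^2}{d}\in[0,1],\qquad g=\frac12\nabla F=\frac{Cm}{d}.
\]
For nearly orthogonal centers, a $j$-way tie has $F\approx1/j$.
By~\eqref{eq:sB}, flattening with the covariance rule adds the drift
$-|\delta|t(1-t)d\,g$, which pushes $F$ down. This force essentially vanishes at
every tie. The following lemma shows that it is uniformly strong between
consecutive tie levels, however many centers there are.

\begin{lemma}[Gap between tie levels]
\label{lem:gap}
Let $k\ge2$ be an integer and $\kappa=1/(216(k+1)^4)$. Suppose $|z_i|^2=d$ and
$|z_i\cdot z_j|\le\kappa^2d$ for $i\ne j$. If $k+\frac13\le1/F\le k+\frac23$, then
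$|g|\ge\kappa\sqrt d$.
\end{lemma}

\begin{proof}
Put $f_i=z_i\cdot m/d$, so that $|f_i-w_i|\le\kappa^2$. We have $F=\sum_iw_if_i$
and $g=\sum_iw_i(f_i-F)z_i$. Let $\omega^2=\sum_iw_i^2(w_i-F)^2$, with
$0\le\omega\le1$. Replacing $f_i$ by $w_i$ and using $\sum_iw_i|w_i-F|\le1$ gives
\begin{equation}
\Bigl|F-\sum_iw_i^2\Bigr|\le\kappa^2,\qquad
\frac{|g|}{\sqrt d}\ge\sqrt{(\omega^2-\kappa^2)_+}-\kappa^2 .
\label{eq:gap}
\end{equation}
Let $j\le2/F$ be the number of indices with $w_i\ge F/2$. Each of them has
$|w_i-F|\le2\omega/F$, hence $|w_i^2-F^2|\le4\omega/F$. The remaining indices
contribute at most $4\omega^2/F^2$ to $\sum_iw_i^2$. Thus
$|F-jF^2|\le\kappa^2+12\omega/F^2$. Since $j$ is an integer,
\[
\tfrac13\le|1/F-j|\le\kappa^2(k+1)^2+12\omega(k+1)^4\le\tfrac16+12\omega(k+1)^4 .
\]
So $\omega\ge3\kappa$, and~\eqref{eq:gap} finishes the proof.
\end{proof}

The band in the lemma acts as a barrier of height proportional to $|\delta|d$.
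Three further steps are needed. The trajectory must lie below the band just
before the uncorrected sampler would commit. A competing force, controlled by
the posterior entropy, must stay small from then on. Finally, the barrier fades
as $t\to1$, and a late escape must be ruled out. Appendix~\ref{app:erase} carries
out these steps.

\section{Conclusion}

Gaussian exactness and fourth-order accuracy at low noise do not make the
covariance rule a safe sampler. Under flattening, it can miss every mode of a
smooth target once $1-\gamma$ is of order $\log d/d$, and this order is optimal
over $\cP_d$. Small sharpening, the exact tangent, and linearized time shifting
are free of this failure.

The example is asymptotic, and its constants are large and unoptimized. We make
no claim about a particular trained model. Theorem~\ref{thm:stable} excludes
exponentially unlikely outputs but does not assert that mode weights are
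correct. We have not treated the probability-flow ODE. We also leave open
whether the rule $v^1-\frac12\nabla\log\det B_\tau$, which restores the whole
covariance-mismatch term of \citet{goyal2026}, is stable under flattening.

\clearpage
\appendix

\section{Regularity and Standard Inequalities}
\label{app:tools}

Because $\mu$ has bounded support, $|\nabla\ell(x)|\le|x|+\sqrt d$, and the
potentials of Proposition~\ref{prop:potential} are smooth on $[0,1]\times\R^d$
with gradients of at most linear growth. Hence~\eqref{eq:sampler} has a unique
strong solution, which does not explode. We use the following standard facts.

\paragraph{Change of measure.}
Let $P$ and $Q$ be the laws of two such diffusions, started at the same point and
stopped at a time $T\le1$ before which the difference $b$ of their drifts is
bounded. Girsanov's theorem and data processing give, for every event $\mathcal E$,
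\begin{equation}
\KL(Q\|P)=\frac12\E_Q\int_0^T|b|^2\dd t,\qquad
Q(\mathcal E)\log\frac1{P(\mathcal E)}\le\KL(Q\|P)+\log2 .
\label{eq:girsanov}
\end{equation}
Along the unperturbed process, $\E|\nabla V|^2=O(d^3)$ for each of our rules.
Apply the first formula on an initial time interval, with localization and
Pinsker's inequality. It follows that starting the sampler from $p_{\tau_{\max}}$
at a finite noise level changes $\widehat q$ by
$O(|\delta|d^{3/2}\tau_{\max}^{-1/2})$ in total variation.

\paragraph{Exponential martingales.}
For a continuous adapted process $\xi$, a fixed time $t'$, and $\vartheta,x>0$,
\begin{equation}
\Pr\Bigl(\sup_{t\ge t'}\Bigl[\int_{t'}^t\xi\cdot\dd W
-\frac\vartheta2\int_{t'}^t|\xi|^2\Bigr]\ge x\Bigr)\le e^{-\vartheta x}.
\label{eq:expmart}
\end{equation}

\paragraph{Relative deviations.}
Take $N$ independent points from a common law and a class of sets with shatter
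function $\Pi$. For a set in the class, let $Y$ be the number of points it
contains. The relative Vapnik--Chervonenkis inequalities
\citep[Theorem~5.1]{boucheron2005} state that, with probability at least
$1-2\eta$, all sets in the class satisfy
\begin{equation}
|Y-\E Y|\le2\sqrt{\max(Y,\E Y)\,\log\bigl(4\Pi(2N)/\eta\bigr)} .
\label{eq:vc}
\end{equation}
For half-spaces in $\R^d$, $\Pi(2N)\le(2N+1)^{d+1}$.

\paragraph{Moments of sums.}
For independent centered variables $Y_i$ and $1\le p\le2$, we have
$\E|\sum_iY_i|^p\le2\sum_i\E|Y_i|^p$ \citep{vonbahr1965}.

\paragraph{Spherical marginals.}
A coordinate $\xi$ of a uniform point on the sphere of radius $\sqrt d$ has density
\[
\varphi_d(x)=c_d\,(1-x^2/d)_+^{(d-3)/2},\qquad c_d\to(2\pi)^{-1/2}.
\]
Its even moments are at most the Gaussian ones, so its tail $H(x)=\Pr(\xi\ge x)$
satisfies $H(x)\le e^{-x^2/2}$ for $x\ge0$. For $d>3$ we have
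$(\log\varphi_d)''\le-(d-3)/d$, so $H$ is log-concave. The variance inequality of
\citet{brascamp1976}, applied to exponential tilts of $\varphi_d$, shows that
$\psi(r)=\log\E e^{r\xi}$ satisfies
\begin{equation}
0\le\psi''\le\chi:=\frac d{d-3}.
\label{eq:psi}
\end{equation}

\section{Proof of the Stability Bounds}
\label{app:stable}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Both bounds exceed one if $ad<6$ or $|\delta|>a/16$, so assume neither holds.

\textbf{From $q_\gamma$ to $p_0$.}
We have $-\frac12(|x|+\sqrt d)^2\le\ell(x)\le0$. Hence
$\E_{p_0}e^{-\ell/4}\le\E e^{|G|^2/4+d}\le e^{2d}$, and Jensen's inequality gives
$\E_{p_0}e^{-|\delta|\ell}\le e^{8|\delta|d}$. By Cauchy--Schwarz,
\[
p_0(A)^2\le q_\gamma(A)\int\frac{p_0^2}{q_\gamma}
=q_\gamma(A)\,\E_{p_0}e^{\delta\ell}\,\E_{p_0}e^{-\delta\ell}
\le e^{-ad+8|\delta|d}\le e^{-ad/2}.
\]

\textbf{Stopping.}
Let $T$ be the first time at which $|\theta_t|=4\sqrt d$, or $1$ if there is none.
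Let $P$ and $Q$ be the laws of the unperturbed and perturbed processes stopped at
$T$, and let $\mathcal E=\{T<1\}\cup\{\theta_T\in A\}$. Under $P$ we have
$|\theta_t|\le\sqrt d+|W_t|$. Doob's inequality for $e^{|W_t|^2/4}$ gives
$P(T<1)\le2^{d/2}e^{-9d/4}\le e^{-d}$. Thus
$P(\mathcal E)\le2e^{-ad/4}\le e^{-ad/8}$. If $V$ is the potential of the rule,
then~\eqref{eq:girsanov} gives
\begin{equation}
\widehat q(A)\le Q(\mathcal E)\le\frac{4J+6}{ad},\qquad
J:=\delta^2\,\E_Q\int_0^T|\nabla V|^2\dd t .
\label{eq:J}
\end{equation}

\textbf{The linear bound.}
On $\{|\theta|\le4\sqrt d\}$ we have $|\Lambda|\le\frac92d$, $|U|\le\frac{25}2d$,
$|D|\le9d$, and $|V^h|\le\frac12\E(6\sqrt d+|G|)^2$. Hence $|V|\le25d$ there for
every rule. By Proposition~\ref{prop:potential}, $\cL V\ge-2d$ for every rule, and
$\cL V\le0$ for $h$ and $v^1$. Under $Q$, the drift of $V(t,\theta_t)$ is
$\cL V+\delta|\nabla V|^2$. Therefore
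\[
J=\delta\,\E_Q\Bigl[V(T,\theta_T)-V(0,0)-\int_0^T\cL V\,\dd t\Bigr].
\]
This is at most $52|\delta|d$ if $\delta\ge0$ or $\cL V\le0$, which
proves~\eqref{eq:linear}.

\textbf{The exponential bound.}
Let $\delta<0$ and $Y=|\delta|(V+25d+2td)$. Up to time $T$ we have
$0\le Y\le52|\delta|d$, and the drift of $Y$ under $Q$ is at least
$-|\nabla Y|^2$. By It\^o's formula, the drift of $e^{3Y}$ is at least
\[
e^{3Y}\bigl(-3+\tfrac92\bigr)|\nabla Y|^2\ge\delta^2|\nabla V|^2 .
\]
Taking expectations gives $J\le e^{156|\delta|d}$. With~\eqref{eq:J}, this
proves~\eqref{eq:exponential}.
\end{proof}

\section{Geometry of the Random Centers}
\label{app:code}

Fix $\lambda$ and $\alpha$ as in Theorem~\ref{thm:erase}, and set
\begin{equation}
\beta=1-\lambda,\quad k=\Bigl\lceil\frac{36}{\alpha^2}\Bigr\rceil,\quad
\kappa=\frac1{216(k+1)^4},\quad \zeta=\frac{\beta\kappa}{28},\quad
c=\zeta^4,\quad L=\frac2{\zeta c}.
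\label{eq:constants}
\end{equation}
Let $n=\log N$, so that $n\le cd$ and $n=cd-o(1)$. From now on $d$ is large, and
constants in asymptotic notation depend only on $\lambda$ and $\alpha$. Since the
centers have equal norms, the posterior depends only on $\theta$. Write
\[
\Psi(\theta)=\log\sum_ie^{\theta\cdot z_i},\qquad
w_i=e^{\theta\cdot z_i-\Psi},\qquad
S=-\sum_iw_i\log w_i=\Psi-\theta\cdot m\in[0,n].
\]
Then $m=\nabla\Psi$, $C=\nabla^2\Psi$, and $\tr C=d(1-F)$. The trajectory depends
on the centers, so we need estimates that hold for all $\theta$ at once.

\begin{lemma}[Uniform posterior bounds]
\label{lem:code}
With probability $1-e^{-\Omega(d)}$, the centers have the following properties.
\begin{enumerate}
\item[(a)] $|z_i\cdot z_j|\le\kappa^2d$ for all $i\ne j$.
\item[(b)] $\Psi\ge0$ everywhere, and $S(\theta)\le7\zeta n$ whenever
$|\theta|\ge(1-\zeta)\sqrt{2n}$.
\item[(c)] $\theta^\top C(\theta)\theta=O(\log^2d)$, uniformly over
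$|\theta|\ge12\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (a) fails with probability at most $N^2e^{-\kappa^4d/2}=e^{-\Omega(d)}$.
For a unit vector $u$, put $\xi_i=u\cdot z_i$ and $N_u(x)=\#\{i:\xi_i\ge x\}$.
Apply~\eqref{eq:vc} with $\eta=e^{-d}$. The logarithm there is at most $d^2/4$.
Hence, with probability at least $1-2e^{-d}$,
\begin{equation}
N_u(x)\le2NH(x)+d^2,\qquad NH(x)\le2N_u(x)+d^2\qquad\text{for all }u,x.
\label{eq:counts}
\end{equation}
We deduce (b) and (c) from~\eqref{eq:counts}.

\textbf{Entropy.}
Let
\[
r=(1-\zeta)\sqrt{2n},\qquad x_0=(1-3\zeta)\sqrt{2n},\qquad x_1=(1-\zeta^2)\sqrt{2n}.
\]
We have $(x_1+1)^2/d\le3c\le\zeta^2$. The inequality $\log(1-y)\ge-y/(1-y)$ gives
\[
NH(x_1)\ge N\varphi_d(x_1+1)\ge e^{\zeta^2n-o(d)}>d^2 .
\]
So $\max_i\xi_i\ge x_1>0$ for every $u$. In particular $\Psi\ge0$ everywhere, and
$\Psi(ru)\ge rx_1\ge(2-2\zeta-2\zeta^2)n$.

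For $0\le x\le x_0$, \eqref{eq:counts} gives $N_u(x)\le3Ne^{-x^2/2}$. Since
$rx-x^2/2$ increases on this interval,
\[
\sum_{i:\,\xi_i<x_0}e^{r\xi_i}
\le N+\int_0^{x_0}re^{rx}N_u(x)\dd x
\le N+6n\,e^{n+rx_0-x_0^2/2}
\le7n\,e^{(2-2\zeta-3\zeta^2)n}.
\]
At $\theta=ru$, these indices therefore have total weight at most
$7ne^{-\zeta^2n}$. There are at most $N_u(x_0)\le3e^{6\zeta n}$ other indices.
Splitting the entropy over the two groups gives
\[
S(ru)\le\log2+\log(3e^{6\zeta n})+7n^2e^{-\zeta^2n}\le7\zeta n .
\]
Finally $\theta\cdot\nabla S=-\theta^\top C\theta\le0$, so $S$ is nonincreasing
along rays. This proves (b).

\textbf{Variance of the log-weights.}
Let $x_*$ solve $NH(x_*)=2d^2$. Then $0<x_*\le\sqrt{2n}$, and $\max_i\xi_i\ge x_*$
for every $u$. On $[x_*,x_*+1]$ we have $(\log\varphi_d)'\ge-2\sqrt n$. Integrating
over that interval gives $\varphi_d(x_*)/H(x_*)\le3\sqrt n$. Log-concavity of $H$
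and~\eqref{eq:counts} now yield
\[
N_u(x)\le5d^2e^{3\sqrt n(x_*-x)}\qquad\text{for }x\le x_* .
\]
If $\theta=|\theta|u$ with $|\theta|\ge12\sqrt n$, then
$\sqrt{w_i}\le\min\{1,e^{6\sqrt n(\xi_i-x_*)}\}$. Therefore
\[
\sum_i\sqrt{w_i}\le\int_{-\infty}^{x_*}6\sqrt n\,e^{6\sqrt n(x-x_*)}N_u(x)\dd x\le10d^2 .
\]
For an index $i$ drawn from $w$, Markov's inequality gives
$\Pr(-\log w_i\ge y)\le10d^2e^{-y/2}$. Hence
$\theta^\top C\theta=\Var(\log w_i)=O(\log^2d)$.
\end{proof}

\section{Why Flattening Erases the Centers}
\label{app:erase}

\begin{proof}[Proof of Theorem~\ref{thm:erase}]
Use the constants~\eqref{eq:constants}, and let $\eps=1-\gamma\in[L\log d/d,1)$.
For centers of equal norm, $\nabla\tr C=-2Cm$. The sampler is therefore
$\dd\theta=(m+b)\dd t+\dd W$, where
\begin{equation}
b=\eps(\theta-tm)+\eps(1-t)C(\theta-\beta tm).
\label{eq:b}
\end{equation}
Equivalently,
\begin{equation}
m+b=\rho_tm+\eps\bigl(I+(1-t)C\bigr)(\theta-\beta tm),\qquad
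\rho_t=1-\eps\lambda t\in[\beta,1].
\label{eq:drift}
\end{equation}
We write $F_t=F(\theta_t)$, and similarly for other functions. Set
\[
t_0=\frac{(2-\zeta)n}{d},\qquad t_1=1-\frac1k,\qquad
F_-=\frac1{k+2/3},\qquad F_+=\frac1{k+1/3}.
\]

\textbf{Step 1: the posterior is undecided at time $t_0$.}
We show that, jointly over the centers and the noise,
\begin{equation}
\Pr(F_{t_0}>F_-)\le e^{-\Omega(d)} .
\label{eq:early}
\end{equation}
Let $\bar m$ and $\bar C$ be the posterior mean and covariance for the uniform
measure on the sphere. Let $\bar\theta$ be the sampler with these in place of $m$
and $C$ in~\eqref{eq:drift}, run independently of the centers. By symmetry,
\[
\bar m=\psi'(|\theta|)\,\theta/|\theta|,\qquad \bar C\theta=\psi''(|\theta|)\,\theta .
\]
By~\eqref{eq:psi}, $|\bar m|\le2|\theta|$, and the drift of $\bar\theta$ has norm at
most $5|\theta|$. Gr\"onwall's lemma gives
$\sup_{t\le t_0}|\bar\theta_t|\le e^{5t_0}\sup_{t\le t_0}|W_t|$. By Doob's
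inequality and the chi-square Chernoff bound,
$\sup_{t\le t_0}|W_t|^2\le(1+\zeta/8)t_0d$ except with probability
$e^{-\Omega(d)}$. Since $e^{10t_0}\le1+\zeta/16$, on this event $\bar\theta$ stays
until time $t_0$ in the ball
\[
\mathcal B=\{\theta:|\theta|^2<2(1-\zeta/4)n\}.
\]

Fix $\theta\in\mathcal B$. Put $r=|\theta|$, $p=1+\zeta/4$, and
$Y_i=e^{\theta\cdot z_i-\psi(r)}$, so that $\E Y_i=1$. The function
$\chi r^2/2-\psi(r)$ is convex and vanishes at zero. Hence
$\psi(pr)-p\psi(r)\le\chi p(p-1)r^2/2$, and
\[
N^{1-p}\,\E Y_1^p\le\exp\bigl((p-1)n[\chi(1-\zeta^2/16)-1]\bigr)=e^{-\Omega(d)} .
\]
For any function $f$ with $|f|\le1$, the von Bahr--Esseen inequality now gives
\[
\E\Bigl|\frac1N\sum_iY_if(z_i)-\E[Y_1f(z_1)]\Bigr|\le e^{-\Omega(d)} .
\]
The posterior average $\sum_iw_if(z_i)$ differs from $\frac1N\sum_iY_if(z_i)$ by at
most $|1-\frac1N\sum_iY_i|$, so it obeys a bound of the same form. Apply this to
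the coordinates of $z/\sqrt d$ and their pairwise products. All quantities
involved are bounded by powers of $d$, so
\begin{equation}
\sup_{\theta\in\mathcal B}\E\bigl[|m-\bar m|^2+\|C-\bar C\|_{\rm F}^2\bigr]\le e^{-\Omega(d)} .
\label{eq:annealed}
\end{equation}
The same bound holds for the mean squared difference of the two drifts.

Stop both processes at time $t_0$ or on leaving $\mathcal B$. Let $Q$ and $\bar Q$
be the joint laws of the centers with the stopped paths of $\theta$ and
$\bar\theta$, respectively. Since $\bar\theta$ is independent of the centers,
\eqref{eq:girsanov} and~\eqref{eq:annealed} give $\KL(\bar Q\|Q)\le e^{-\Omega(d)}$.
Under $\bar Q$, except with probability $e^{-\Omega(d)}$, the path stays in
$\mathcal B$ and its endpoint satisfies $|m|\le|\bar m|+1\le3\sqrt n$. Pinsker's
inequality transfers this to $Q$. As $9c\le F_-$, we obtain~\eqref{eq:early}.

In Steps 2--4 we fix centers that satisfy Lemma~\ref{lem:code}, and probabilities
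refer to the noise.

\textbf{Step 2: the posterior entropy stays small.}
Let $R=\frac12|\theta|^2-\beta t\Psi$. Then $R\le\frac12|\theta|^2$ and
$\nabla R=\theta-\beta tm$. By~\eqref{eq:drift} and $\theta\cdot m=\Psi-S$, the
drift of $R$ equals
\[
\frac d2+(\rho_t-\beta)\Psi-\rho_tS-\beta t\Bigl(\frac12\tr C+\rho_t|m|^2\Bigr)
+\eps\,\nabla R^\top\bigl(I+(1-t)C\bigr)\nabla R .
\]
This is at least $\frac d2(1-t-tF)-n+\eps|\nabla R|^2$. Apply~\eqref{eq:expmart}
with $\xi=-\nabla R$, $\vartheta=2\eps$, and $x=\zeta n$, noting that
$2\eps\zeta n\ge3\log d$. Except with probability $2d^{-3}$,
\begin{equation}
R_t\ge R_{t'}+\int_{t'}^t\Bigl[\frac d2(1-u-uF_u)-n\Bigr]\dd u-\zeta n
\qquad\text{for }t'\in\{0,t_1\}\text{ and all }t\in[t',1].
\label{eq:R}
\end{equation}
Since $R_0=0$ and $F\le1$, this implies
\[
\tfrac12|\theta_t|^2\ge\tfrac d2\,t(1-t)-nt-\zeta n .
\]
The right side is concave in $t$. At $t_0$ it is at least
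$n[(1-\zeta/2)(1-4c)-\zeta]\ge(1-\zeta)^2n$. At $t_1$ it is at least
$d/(4k)-2n\ge n$. Hence~\eqref{eq:R} and Lemma~\ref{lem:code}(b) give
\begin{equation}
S_t\le7\zeta n\qquad\text{for all }t\in[t_0,t_1].
\label{eq:S}
\end{equation}

\textbf{Step 3: the barrier holds until time $t_1$.}
By~\eqref{eq:basic}, $\dd F_t=\Gamma_t\dd t+2g\cdot\dd W$ with
$\Gamma_t=\|C\|_{\rm F}^2/d+2g\cdot b$. We have $\|C\|_{\rm F}\le d$ and
$|g|\le\sqrt d$. The identity $C\theta=\sum_iw_i(\log w_i+S)z_i$ gives
$|C\theta|\le2S\sqrt d$, and therefore
$g\cdot(\theta-tm)\le m^\top C\theta/d\le2S$. Substituting~\eqref{eq:b} and using
$4S\le d$,
\begin{equation}
\Gamma_t\le2d+2\eps(1-t)\bigl(2S\sqrt d\,|g|-\beta td\,|g|^2\bigr).
\label{eq:Gamma}
\end{equation}
In particular, $\Gamma_t\le2d^2$ always.

Now suppose that $t\in[t_0,t_1]$, $S\le7\zeta n$, and $F\in[F_-,F_+]$.
Lemma~\ref{lem:gap} gives $|g|\ge\kappa\sqrt d$. Since $n\le td$, we have
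$S\le\beta\kappa td/4$, so $2S\sqrt d\le\beta td|g|/2$. Also $t(1-t)\ge c$. Put
$K=\beta c\eps d/4$, and note that $14\kappa^{-1}\log d\le K\le d$.
Then~\eqref{eq:Gamma} gives, for large $d$,
\[
\Gamma_t\le2d-4K|g|^2\le(2\kappa^{-2}-4K)|g|^2\le-2K|g|^2 .
\]

Let $T$ be the infimum of the times in $[t_0,t_1]$ at which $F\ge F_+$ or
$S>7\zeta n$, with $T=t_1$ if there are none. The process $M_t=e^{K(F_t-F_-)}$ has
drift $KM_t(\Gamma_t+2K|g|^2)$. On $[t_0,T)$, this drift is nonpositive when
$F\ge F_-$, and it is at most $4d^3$ when $F<F_-$. Thus
$\E[M_T;F_{t_0}\le F_-]\le1+4d^3$. Since $F_+-F_-\ge\kappa$,
\[
\Pr(F_{t_0}\le F_-,\ F_T\ge F_+)\le(1+4d^3)e^{-K\kappa}\le5d^{-11}.
\]
Outside this event, if $F_{t_0}\le F_-$ and~\eqref{eq:R} holds, then~\eqref{eq:S}
forces $T=t_1$. In that case
\begin{equation}
F_t\le1/k\qquad\text{for all }t\in[t_0,t_1].
\label{eq:F}
\end{equation}

\textbf{Step 4: there is no late escape.}
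Assume~\eqref{eq:R} and~\eqref{eq:F}. Then $\int_0^1uF_u\dd u\le t_0+2/k\le3/k$.
Since $k\ge100$, equation~\eqref{eq:R} with $t'=0$ gives $R_t\ge d/5$ on $[t_1,1]$.
Thus $|\theta_t|^2\ge2d/5\ge144n$ there, and Lemma~\ref{lem:code}(c) applies.
Completing a square in~\eqref{eq:b}, and using $\theta\cdot m\le\Psi$ and
$\Psi\ge0$, we get
\[
m\cdot b\le\eps\,\theta\cdot m+\frac{\theta^\top C\theta}{4\beta t}\le\Psi+d .
\]
The drift of $\Psi$ is $|m|^2+\frac12\tr C+m\cdot b\le\Psi+2d$, and its martingale
part is $\int m\cdot\dd W$. By~\eqref{eq:expmart} with $\vartheta=1$, we have
$\sup_{t\ge t_1}\int_{t_1}^tm\cdot\dd W\le d/k$ except with probability
$e^{-d/(2k)}$. Gr\"onwall's lemma then gives $\Psi_1\le2(\Psi_{t_1}+3d/k)$.

Put $y=|\theta_{t_1}|/\sqrt d\ge3/5$. By~\eqref{eq:F},
\[
\Psi_{t_1}=\theta_{t_1}\cdot m_{t_1}+S_{t_1}\le\frac{yd}{\sqrt k}+\frac dk,
\qquad\text{so}\qquad \Psi_1\le\frac{4yd}{\sqrt k}.
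\]
Equation~\eqref{eq:R} with $t'=t_1$ gives
\[
\frac12|\theta_1|^2\ge R_1\ge R_{t_1}-\frac{2d}k
\ge d\Bigl(\frac{y^2}2-\frac y{\sqrt k}-\frac3k\Bigr)\ge\frac{y^2d}4 .
\]
Consequently
\[
\max_i\frac{z_i\cdot\theta_1}{|z_i||\theta_1|}
\le\frac{\Psi_1}{\sqrt d\,|\theta_1|}\le\frac{4\sqrt2}{\sqrt k}\le\alpha .
\]

\textbf{Step 5: collecting probabilities.}
Jointly over the centers and the noise, the exceptional events of
Lemma~\ref{lem:code} and Steps 1--4 have total probability at most
$2d^{-3}+5d^{-11}+e^{-\Omega(d)}\le d^{-2}$, uniformly in $\eps$. By Markov's
inequality, $\widehat q(A_\alpha)\ge1-1/d$ with probability at least $1-1/d$ over
the centers. The separation $|z_i-z_j|\ge\sqrt d$ follows from
Lemma~\ref{lem:code}(a).
\end{proof}

\section{Extended Related Work}
\label{app:related}

\paragraph{Temperature corrections.}
\citet{xu2025} rescale the score by a noise-dependent scalar. \citet{li2026} shift
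the noise level, with flattening as their main application, and justify the
shift for well-separated modes. \citet{skreta2025} use weighted particles to
correct the sampling path. \citet{goyal2026} prove local error bounds for the
covariance rule in fixed dimension. They also give numerical evidence of a large
pointwise residual for two modes, and an endpoint test on a sharpened Gaussian.
Theorem~\ref{thm:erase} contradicts none of these results. It shows that the local
bounds have no endpoint counterpart on $\cP_d$ beyond flattening of order
$\log d/d$. We know of no earlier endpoint bound for this rule on non-Gaussian
targets.

\paragraph{Collapse and random codebooks.}
That exponentially many data points delay commitment until a condensation
transition is an idea of \citet{ambrogioni2023} and \citet{biroli2024}, based on
the random energy model \citep{derrida1981}. Lemma~\ref{lem:code}(b) is a version
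of that transition which is uniform in the observation. The estimate in Step~1
is an importance-sampling bound of the kind studied by \citet{chatterjee2018}.
\citet{xun2026} use random codebooks in a bounded-plus-noise class, with an
adversarial approximate score, to prove query lower bounds. They too compare the
codebook score with a reference score before the transition. In our setting the
scores are exact and there is no limit on queries. The main work is to control
the dynamics after the transition.

\paragraph{Hallucination between modes.}
Smoothing a score can produce interpolated samples or barycenters of data points
\citep{scarvelis2023,aithal2024}. Strong guidance combined with score error can
drive samples off the support \citep{chidambaram2024}. \citet{ashiq2026} show that
deterministic sampling can stall near the midpoint of two modes and that noise
helps a trajectory escape. Our failure occurs with the full noise of the reverse
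SDE, has probability tending to one, and is caused by a correction whose
coefficient tends to zero.

\paragraph{Path-space estimates.}
Girsanov bounds for diffusion samplers are standard \citep{chen2023}. Bounding a
quadratic variation by exponentiating a bounded semimartingale is a familiar
device from the theory of BMO martingales and quadratic backward SDEs
\citep{kazamaki1994,kobylanski2000}. Theorem~\ref{thm:stable} combines that device
with the sign in~\eqref{eq:LV}, and Theorem~\ref{thm:erase} shows that the
resulting exponential dependence on $|\delta|d$ cannot be removed.

\end{document}
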